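# Tight Memory Bounds for Controllers in $k$-Transducer Live Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raju, Ehlers and Topcu call a synthesis game $k$-transducer live if no experiment on an environment with $k$ states can spoil the system's chance to win. They showed that such a game is won by a controller that tries out all environments in polynomial space. We determine how much memory is necessary. For fixed alphabets with $d\ge2$ system actions and at least two environment actions, the worst case is $(d-1+o(1))\,k\log_2 k$ bits. To leading order, this is the length of a complete description of the environment. The lower bound holds for reachability games with only $k+O(\log^6k)$ environment vertices, whereas live games with at most $k$ environment vertices need no memory. In our games, a randomized controller that saves a constant fraction of the bits needs $2^{\Omega(k\log^2k)}$ rounds against some environment. Finally, for $k$-transducer live LTL specifications, with no restriction on $k$, the worst-case size of a smallest implementation is triply exponential in the formula.

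## 1 Introduction

In reactive synthesis, a controller is derived from a specification and must satisfy it against every environment. Many specifications fail this test only because of environments that watch the controller and obstruct it. A bound on the memory of the environment can rule these out. The controller can then observe the environment and rely on what it has seen.

Consider a machine that must ring a bell exactly every $k$ steps and that occupies one of two lanes in every other step. A robot has to escort it from one bell to the next, announcing each lane one step in advance. The robot may try as often as it likes. A machine with enough memory defeats the robot by contradicting its announcements. A machine with $k$ states needs all of them to keep time, so its lane changes are periodic. The robot can watch one period and succeed in the next, but it has to remember $k-1$ bits to do so.

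Synthesis against environments with $k$ states was introduced by Kupferman, Lustig, Vardi and Yannakakis [4]. Raju, Ehlers and Topcu [10] identified a well-behaved class of instances, the *$k$-transducer live* games, which includes the escort scenario. They proved that recognizing these games is co-NP-complete. They also proved that each of them is won by a strategy that enumerates the possible environments in polynomial space [10, Theorem 3].

This strategy stores an entire transition table, and one may hope for something much smaller. If the environment is known, a controller with $k$ states suffices. If it is unknown, liveness allows the controller to inspect it at any time, so the controller might look up transitions when it needs them. We show that in the worst case such ideas cannot save even a constant fraction of the bits. Let $d\ge 2$ be the number of system actions, and let there be at least two environment actions. For fixed alphabets, we prove the following.

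1. The worst-case memory requirement of $k$-transducer live games is $(d-1+o(1))\,k\log k$ bits. The lower bound holds for reachability games, including those in which both players have two actions.
2. The games in the lower bound have $k+O(\log^6k)$ environment vertices. This is nearly the least possible, since no memory is needed with at most $k$ such vertices. The bound is therefore also tight as a function of the size of the game.
3. In these games, a randomized controller with a $(1-\varepsilon)$-fraction of the bits needs $2^{\Omega(\varepsilon k\log^2k)}$ rounds against some environment. This exceeds every polynomial in the time taken by exhaustive enumeration.

We also show that LTL formulas of length $O(h)$ that are $k$-transducer live, for a $k$ doubly exponential in $h$, can require implementations with $2^{2^{2^h}}$ states. This is tight, and it is one exponential more than classical LTL synthesis ever needs.

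Exponential gaps between the sizes of competing automata are familiar from repeated games [2, 7], and Kupferman et al. already stress the cost of exploiting a bound on the environment. We therefore treat the bound $2^{k-1}$ of the escort scenario as a warm-up. More recently, Asta and Avni [1] studied opponents that follow one of $c$ explicitly listed strategies. They show that a strategy visits at most $2c-1$ knowledge sets and that this is tight. There the list is part of the input, so memory is polynomial in the input. In our setting a small game must single out a huge family of environments and still be live against all others. The memory lower bound in the earlier preprint [9] concerns the environment player.

Section 2 fixes the definitions. Section 3 gives the upper bound and the counting lemma behind our lower bounds. Section 4 contains the main construction, Section 5 treats LTL, and Section 6 concludes.

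## 2 Preliminaries

Logarithms are binary. The environment $P_1$ has the action set $\Sigma$, the system $P_2$ has the action set $\Gamma$, and $d=|\Gamma|$. The first three definitions follow [10].

**Definition 1 (Game).** A game $G$ has finite sets $V_1$ of environment vertices and $V_2$ of system vertices, an initial vertex $\iota\in V_1$, and a total transition function $E$ that maps $V_1\times\Sigma$ to $V_2$ and $V_2\times\Gamma$ to $V_1$. A *round* is an action of $P_1$ followed by an action of $P_2$. In a *parity* game, vertices are colored by natural numbers, and $P_2$ wins a play if the largest color seen infinitely often is even. In a *reachability* game, $P_2$ has to visit a set of target vertices once, and in a *Büchi* game infinitely often.

**Definition 2 (Transducer).** A $k$-transducer $T$ has a set $M$ of at most $k$ states, an initial state $s_0$, a labeling $L:M\to\Sigma$ and a transition function $\eta:M\times\Gamma\to M$. In each round it outputs the label of its state and then reads the action of $P_2$. A word $a_0\gamma_0a_1\gamma_1\dots$ *agrees* with $T$ if each $a_i$ is the output of $T$ after reading $\gamma_0\dots\gamma_{i-1}$.

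**Definition 3 ($k$-transducer liveness).** A game is *$k$-transducer live* if every word in $(\Sigma\Gamma)^*$ that agrees with some $k$-transducer extends to an infinite word that agrees with some $k$-transducer and generates a play won by $P_2$.

The product $G\times T$ is the one-player game on $V_1\times M$ in which the action $\gamma$ leads from $(v,s)$, through the vertex $v'=E(v,L(s))$, to $(E(v',\gamma),\eta(s,\gamma))$.

**Fact 1** ([10, proof of Theorem 2]). *A parity game $G$ is $k$-transducer live if and only if, for every $k$-transducer $T$, the system wins $G\times T$ from every position reachable from $(\iota,s_0)$.*

For our constructions we use a sufficient condition that is immediate from Definition 3. If a target can be reached from *every* position of $G\times T$, for every $k$-transducer $T$, then $G$ is $k$-transducer live both as a reachability game and as a Büchi game.

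**Definition 4 (Controller).** A controller has a finite set $Q$ of memory states, one of which is initial. In each round it receives the current vertex $v\in V_1$ and the action $a$ of $P_1$. From memory state $q$, it draws its action and its next memory state from a distribution on $\Gamma\times Q$ that depends only on $(q,v,a)$. It uses $\log|Q|$ *bits*. A controller is *$k$-winning* if it is deterministic and wins against every $k$-transducer.

The controller is charged neither for tracking the vertex nor for computation, which only strengthens our lower bounds.

**Problem Statement 1.** How many memory states does a $k$-winning controller for a $k$-transducer live game need in the worst case?

## 3 Controllers for $k$-transducer live games

We first count the states of the enumeration strategy of [10], with isomorphic transducers identified.

**Theorem 1.** *Every $k$-transducer live reachability, Büchi or parity game has a $k$-winning controller with at most $k^3(6|\Sigma|)^k\,k^{(d-1)k}$ states. If $|V_1|\le k$, one state suffices.*

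*Proof.* For the first statement it is enough to treat parity games, since the targets of a reachability game can be redirected to a winning sink.

Let $T_1,\dots,T_R$ represent the isomorphism classes of $k$-transducers in which all states are reachable. If such a transducer has $j$ states, the $(j-1)!$ renamings of its non-initial states give distinct tables. Since $j^j\le 3^jj!$,
$$R\le\sum_{j=1}^k\frac{|\Sigma|^j\,j^{dj}}{(j-1)!}\le k^2(3|\Sigma|)^k\,k^{(d-1)k}.$$
By Fact 1 and the positional determinacy of parity games [3], each $G\times T_i$ has a positional strategy $\sigma_i$ that wins from all reachable positions.

The controller stores an index $i$, a set $X$ of states of $T_i$, and a state $x\in X$. It starts with $i=1$ and with the initial state of $T_1$ as the only element of $X$. On receiving $(v,a)$, it proceeds as follows.

1. It deletes from $X$ all states whose label is not $a$.
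2. While $X$ is empty, it increments $i$ and lets $X$ consist of all states $s$ of $T_i$ with label $a$ for which $(v,s)$ is reachable in $G\times T_i$.
3. If $x$ was deleted, it picks a new $x\in X$.
4. It plays $\sigma_i(v,x)$ and replaces $X$ and $x$ by their successors.

Suppose that the environment behaves like $T_{i^*}$. If the index reaches $i^*$, the true state belongs to $X$ and is never deleted. Hence the index stabilizes. From then on $|X|$ never grows, so there are only finitely many deletions. After the last one, the play follows $\sigma_i$ from a reachable position of $G\times T_i$ and is won. The controller has at most $R\cdot2^k\cdot k$ states.

Now let $|V_1|\le k$. A positional strategy of $P_1$ is a $k$-transducer with state set $V_1$, so by the first statement it is not winning. By positional determinacy, $P_2$ has a positional winning strategy. ∎

Our lower bounds force the controller to reveal the identity of the environment before the environment does. Let $\mathcal H$ be a finite family of transducers. For each $T\in\mathcal H$, let $\alpha_T\in(\Sigma\Gamma)^*$ be a word that agrees with $T$. We call these words *predictive* if, for all $T\ne T'$, there is a position at which $\alpha_T$ and $\alpha_{T'}$ carry different letters, and the first such position belongs to $P_2$.

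**Lemma 1.** *Fix predictive words $(\alpha_T)_{T\in\mathcal H}$, a vertex $v\in V_1$ and a controller with $S$ states. Let $p(T,q)$ be the probability that the interaction with $T$ begins with $\alpha_T$ when the controller is started at $v$ in memory state $q$. Then*
$$\sum_{T\in\mathcal H}\max_q\,p(T,q)\le S.$$

*Proof.* Two of the words never part at an action of $P_1$. Hence there is a single strategy $\tau$ of $P_1$, with unrestricted memory, with which all of them agree. The probability of producing $\alpha_T$ is the same against $\tau$ as against $T$. Against $\tau$ these events are disjoint, so $\sum_Tp(T,q)\le1$ for every $q$. Summing over $q$ proves the lemma. ∎

As a first application, we formalize the escort scenario. Let $k\ge 2$, $\Sigma=\{0,1,\#\}$ and $\Gamma=\{0,1,\mathsf{reset}\}$. The environment vertices are $c_0=\iota,c_1,\dots,c_{k-1}$, $\mathit{idle}$, $\mathit{guess}_0$ and $\mathit{guess}_1$. The action $a$ leads from $v$ to the system vertex $(v,a)$. The targets are $(c_0,0)$, $(c_0,1)$, the vertices $(c_i,\#)$ with $i\neq 0$, and the vertices $(\mathit{guess}_b,\#)$.

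An action $\gamma\in\{0,1\}$ leads from $(c_i,a)$ to $c_{(i+1)\bmod k}$. It leads from $(\mathit{idle},\#)$ and from $(\mathit{guess}_b,b)$ to $\mathit{guess}_\gamma$, and from all other system vertices to $\mathit{idle}$. The action $\mathsf{reset}$ leads from $(c_0,a)$ to $\mathit{idle}$ and from all other system vertices to $c_0$.

**Proposition 1.** *This reachability game has $k+3$ environment vertices and is $k$-transducer live. Every $k$-winning controller for it has at least $2^{k-1}$ states.*

*Proof.* Suppose that no target is reachable from some position of the product with a $k$-transducer $T$. Let the system move to $c_0$. From there, on every input in $\{0,1\}^*$, the transducer outputs $\#$ exactly at the times divisible by $k$. States visited at different times modulo $k$ are therefore different. So there is exactly one state for each residue, and on the inputs $0$ and $1$ the transducer is a cycle that ignores its input. The system can now move to $\mathit{idle}$, wait for $\#$, and announce the labels of this cycle. This reaches a target, a contradiction.

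For $x\in\{0,1\}^{k-1}$, let $T_x$ be the cycle labeled $\#x_1\dots x_{k-1}$, in which $\mathsf{reset}$ leads to the initial state. Against $T_x$, the only reachable targets are the vertices $(\mathit{guess}_b,\#)$. To reach one, the system must at some point produce the rounds $(\#,x_1)(x_1,x_2)\dots(x_{k-2},x_{k-1})$ from $\mathit{idle}$. These words are predictive, so Lemma 1 applies. ∎

## 4 Live games that require a full model of the environment

In Proposition 1, the secret lies in the labels of the environment, which carry only $O(k)$ bits. To match Theorem 1, we have to examine the controller on almost all transitions. We spend $k$ vertices on tying up the states of the environment. The rest of the game has polylogarithmic size, so it cannot hold the name of even one state. The environment itself will therefore keep track of which transition is being examined.

Let $\Sigma=\{0,1\}$, $d\ge 2$ and $k\ge256$. Fix distinct actions $u,g\in\Gamma$, and put
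$$\ell=\lceil\log k\rceil,\qquad B=\ell^2,\qquad P=B-\ell-3,\qquad m=\lfloor k/B\rfloor,\qquad D=(d-1)P.$$
Then $P>\ell$ and $m\ge3$.

**The environments.** We first define a partial transducer, the *skeleton*. Its states are $0,\dots,k-1$, its initial state is $0$, and $u$ acts as $s\mapsto s+1 \bmod k$. For $0\le b<m$ and $0\le i<B$, we write $\langle b,i\rangle$ for the state $bB+i$. The labels and the remaining transitions are given in Table 1. The states from $mB$ onwards are treated like exits.

| Offset $i$ | Role of $\langle b,i\rangle$ | Label | Successor under each $\gamma\ne u$ |
|---|---|---|---|
| $0$ | station $b$ | $1$ if $b=0$, otherwise $0$ | station $b$ |
| $1,\dots,P$ | port | $0$ | unspecified |
| $P+1$ | marker | $1$ | station $b$ |
| $P+1+j$, for $1\le j\le\ell$ | name | bit $j$ of $b$ | station $b$ |
| $B-1$ | exit | $1$ | station $0$ |

*Table 1: Block $b$ of the skeleton. Block numbers are written with $\ell$ bits.*

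Consider the maximal runs of zeros in the cyclic sequence of labels. The run before the marker of block $0$ has length $P$. The runs before the other markers have length $P+1$. All remaining runs have length at most $\ell<P$. This gives two properties.

- **(A)** No nontrivial rotation preserves the labels. Hence distinct states produce distinct output sequences on the input $u^\omega$.
- **(B)** The states $s+1,\dots,s+P+1$ are labeled $0^P1$ if and only if $s$ is a station.

Enumerate the words $u^i\gamma$ with $1\le i\le P$ and $\gamma\ne u$ as $w_1,\dots,w_D$. Given functions $\pi_1,\dots,\pi_D$ from $\{0,\dots,m-1\}$ to itself, complete the skeleton so that $w_e$ leads from station $b$ to station $\pi_e(b)$. This specifies each port transition exactly once.

Let $\mathcal H$ be the family of completions in which each of $\pi_1,\dots,\pi_{D-1}$ is a single cycle of length $m$ and $\pi_D\circ\dots\circ\pi_1$ is the identity. Its size is
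$$N=((m-1)!)^{D-1}.$$

We use two further kinds of words. The word $r_j=u^{P+1+j}$ leads from station $b$ to the state that outputs bit $j$ of $b$. The word $\rho=g\,u^{B-1}g$ leads from every state to station $0$ in every completion, because $g$ always leads to a station.

**The game.** We describe the game $G_k$ as a finite-state referee. Its configurations form $V_1$, and $V_2=V_1\times\Sigma$. The initial vertex is called the *hub*.

When the referee *demands* a word, the system has to play its letters in consecutive rounds. Any action that is not provided for returns the play to the hub. The *output after* a word is the action of $P_1$ that follows its last letter, and outputs are ignored unless we mention them. When an output makes the referee *accept* or *give up*, every action of $P_2$ in that round leads to the hub. The system vertices at which the referee accepts are the targets.

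At the hub, the system selects one of the following modes by spelling its number as a word of fixed length over $\{u,g\}$.

- **Skeleton test.** The referee demands $\rho$ and then simulates the skeleton from state $0$ on the actions of the system. It accepts if an output differs from the label of the simulated state. An unspecified transition returns the play to the hub.
- **Port test $e$,** for $1\le e\le D$. The system plays a word of its choice in $u^*g$. The referee demands $w_eu^{P+1}$. It accepts if the outputs after the last $P+1$ letters do not spell $0^P1$, and gives up otherwise.
- **Product test $j$,** for $1\le j\le\ell$. The system plays a word of its choice in $u^*g$. The referee demands $r_j\,g\,w_1\cdots w_D\,r_j$. It accepts if the outputs after the two displayed copies of $r_j$ differ, and gives up otherwise.
- **Exam.** The referee demands $\rho$, holds $\ell$ identical *sittings* in a row, and then accepts.

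A sitting consists of one *tour* for each pair $(e,j)$ with $1\le e<D$ and $1\le j\le\ell$, in lexicographic order. The tour $(e,j)$ repeats the following step.

1. The referee demands $w_e$. If the output after it is $1$, the tour is over.
2. Otherwise the system predicts a bit. It plays $r_j$ to predict $0$, or $g\,r_j$ to predict $1$.
3. If the output after $r_j$ differs from the prediction, the referee gives up. Otherwise it demands $g$.

A tour thus follows $\pi_e$ from station $0$ back to station $0$ and asks for bit $j$ of every station on the way. Since $g$ fixes the stations, the referee sees each prediction while a completion of the skeleton retains no trace of it. The referee cannot count the steps of a tour. The product tests ensure that tours end nevertheless, at the cost of only one of the $D$ functions.

**Theorem 2.** *For all $d\ge2$ and $k\ge256$, the game $G_k$ has $k+O(d\log^6k)$ environment vertices. It is $k$-transducer live, both as a reachability game and as a Büchi game. Moreover,*
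$$\log N\ge(d-1)\,k\,(\log k-2\log\log k-O(1)),$$
*and the following hold.*

*(a) Every $k$-winning controller has at least $N$ states.*

*(b) Fix a possibly randomized controller with $S$ states, and let $0<\delta<1$. For all but at most a $\delta$-fraction of the transducers $T\in\mathcal H$ and for every $t$, the probability of visiting a target within $t$ rounds against $T$ is at most $t\,(S/(\delta N))^\ell$.*

*Proof.* Selecting a mode takes $O(D+\ell)$ vertices, and the skeleton test takes $k+O(B)$. Each port test takes $O(B)$ vertices, each product test $O(DB)$, and each of the fewer than $\ell^2D$ tours of the exam $O(B)$. The total is $k+O(\ell^2DB)=k+O(d\ell^6)$.

The estimate for $N$ follows by multiplying the inequalities
$$D-1\ge(d-1)(\ell^2-\ell-4),\qquad \log (m-1)!\ge\frac{k}{\ell^2}\,(\log k-2\log\ell-O(1)).$$

The remaining statements rest on three claims.

**Claim 1.** For every $k$-transducer $T$, a target is reachable from every position of $G_k\times T$.

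**Claim 2.** Against $T\in\mathcal H$, no test accepts. Every sitting starts with $T$ in state $0$, and there is exactly one word $\alpha_T\in(\Sigma\Gamma)^*$ with which a sitting is completed.

**Claim 3.** The words $(\alpha_T)_{T\in\mathcal H}$ are predictive.

**Proof of Claim 1.** The system can return to the hub from every vertex. In the simulation of the skeleton, it walks to a port and plays $g$. Elsewhere it proceeds to the next demanded letter and plays a different one. Suppose that no target is reachable from some position. Then the system can run any sequence of modes from there, and none of them accepts.

First run the skeleton test, and let $t_i$ be the state of $T$ after $\rho u^i$. On the input $u^\omega$, the state $t_i$ produces the same outputs as the skeleton state $i\bmod k$. By (A), the states $t_0,\dots,t_{k-1}$ are distinct. They are therefore all the states of $T$, and $t_k=t_0$. We identify $t_i$ with $i$.

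Let $s$ be a state that is not a port, and let $\gamma\ne u$. The same test does not accept on $\rho\,u^s\gamma\,u^\omega$. By (A), the $\gamma$-successor of $s$ in $T$ is the one in Table 1. So $T$ extends the skeleton.

The system can now reach any station from any state by a word in $u^*g$. Since no port test accepts, (B) shows that every port transition leads to a station. Thus $T$ is the completion given by some functions $\pi_1,\dots,\pi_D$. Since no product test accepts, $b$ and $\pi_D\circ\dots\circ\pi_1(b)$ agree in every bit, for every $b$. A composition of self-maps of a finite set is the identity only if all factors are bijective. So every $\pi_e$ is a permutation.

Finally run the exam. After $\rho$, the transducer is at station $0$. A tour $(e,j)$ that starts there visits the stations $\pi_e(0),\pi_e^2(0),\dots$, and it ends at station $0$ because $\pi_e$ is a permutation. At station $b$, the output after $r_j$ and the output after $g\,r_j$ both equal bit $j$ of $b$. So one of the two predictions is correct. Some sequence of actions therefore passes the exam, a contradiction. □

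**Proof of Claim 2.** In $T\in\mathcal H$, the word $\rho$ leads from every state to $0$. Hence the state simulated in the skeleton test is the true state. Every word in $u^*g$ leads to a station. So the port tests do not accept by (B), and the product tests do not accept because $\pi_D\circ\dots\circ\pi_1$ is the identity.

Every tour of the exam starts at station $0$ and, if completed, ends there. The only choices in a sitting are the predictions, and exactly one is correct at each step. This determines $\alpha_T$, which runs from the output $1$ at the start of the sitting to the last letter demanded in it. □

**Proof of Claim 3.** For $1\le e<D$, $1\le j\le\ell$ and $1\le i<m$, let $\beta_T(e,j,i)$ be bit $j$ of $\pi_e^i(0)$. These bits determine the cycles $\pi_1,\dots,\pi_{D-1}$, and hence $T$.

Every tour in $\alpha_T$ consists of $m-1$ steps with a prediction, followed by a closing step. The closing step has the same actions and outputs for all $T\in\mathcal H$. In step $i<m$ of tour $(e,j)$, the prediction is $\beta_T(e,j,i)$. The outputs after the letters of this step are zeros from ports and from a station other than $0$, a one from the marker, and the bits
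$$\beta_T(e,1,i),\ \dots,\ \beta_T(e,j,i).$$
So this step depends on $T$ only through bits whose index is lexicographically at most $(e,j,i)$.

Let $T\ne T'$, and let $(e,j,i)$ be the least index at which $\beta_T$ and $\beta_{T'}$ differ. The words $\alpha_T$ and $\alpha_{T'}$ agree on all earlier steps. In step $i$ of tour $(e,j)$, they agree up to and including the output $0$ after $w_e$. Then the system plays $u$ in one word and $g$ in the other. □

Claim 1 gives liveness. Now fix a controller with $S$ states. For $1\le c\le\ell$, let $z_c\in V_1$ be the vertex at which sitting $c$ starts. For $c>1$, this is the vertex at which the last tour of the previous sitting reads the output after $w_{D-1}$. The vertex $z_c$ does not depend on $T$.

Let $p_c(T)$ be the maximum, over all memory states, of the probability of producing $\alpha_T$ from $z_c$. By Claim 3 and Lemma 1,
$$\sum_{T\in\mathcal H}p_c(T)\le S\qquad\text{for each }c.$$
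By Claim 2, a $k$-winning controller passes the exam against every $T\in\mathcal H$. Hence $p_1(T)=1$ for all these $T$, which proves (a).

For (b), let $\bar p(T)$ be the mean of $p_1(T),\dots,p_\ell(T)$. Conditioned on any history that leads to the start of sitting $c$, this sitting is completed with probability at most $p_c(T)$. So the probability that a successful exam starts in a given round is at most $\prod_cp_c(T)$. By the inequality of arithmetic and geometric means, this is at most $\bar p(T)^\ell$.

Since $\sum_T\bar p(T)\le S$, Markov's inequality gives $\bar p(T)\le S/(\delta N)$ for all but at most a $\delta$-fraction of $\mathcal H$. A union bound over the first $t$ rounds finishes the proof. ∎

Forcing an opponent to spend all its states on a routine task is an idea that goes back to Neyman [6], and it also drives the hardness proofs in [10]. The skeleton test is a checking experiment in the sense of conformance testing [5]. What we add is a small test that forces the secret transitions to be permutations, together with an exam in which every secret bit is predicted before it is first displayed.

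**Corollary 1.** *Fix alphabets with $|\Sigma|\ge2$ and $d\ge2$, and one of the three winning conditions.*

1. *The worst-case memory of a smallest $k$-winning controller for a $k$-transducer live game is $(d-1+o(1))\,k\log k$ bits.*
2. *The worst case over all $k$ and all $k$-transducer live games with at most $n$ environment vertices is $(d-1+o(1))\,n\log n$ bits.*
3. *Let $0<\varepsilon<1$, let $k$ be large enough, and put $t=2^{(\varepsilon/6)k\log^2k}$. For every randomized controller for $G_k$ with at most $(1-\varepsilon)(d-1)\,k\log k$ bits, there is a $k$-transducer against which it visits a target within $t$ rounds with probability at most $1/t$.*

*Proof.* If $|\Sigma|>2$, let the referee read all additional outputs as $0$. Part 1 combines Theorems 1 and 2.

For part 2, the upper bound follows from Theorem 1, because memory is needed only when $k<n$. For the lower bound, take $k=n-O(\log^6n)$ in Theorem 2.

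For part 3, apply Theorem 2(b) with $\delta=\sqrt{S/N}$. For large $k$ we have $\delta\le2^{-(\varepsilon/3)k\log k}$, so the probability is at most $t\delta^\ell\le1/t$. ∎

For comparison, the controller of Theorem 1 reaches a target of $G_k$ within $2^{O(k\log k)}$ rounds. Indeed, no triple of vertex, transducer state and memory state can repeat before it does so.

The corollary also applies to the Turing machine model of [10]. A fixed machine that is given $G_k$ and $k$, reads the play once and uses work space $\sigma$ has $2^{O(\sigma)}k^{O(1)}$ configurations. It can therefore win against all $k$-transducers only if $\sigma=\Omega(k\log k)$.

## 5 Live LTL specifications

Let $\varphi$ be an LTL formula whose propositions are divided between the two players. The actions of a player are the valuations of its propositions, and each round forms one position of the trace. The formula is *$k$-transducer live* if Definition 3 holds with satisfaction of $\varphi$ as the winning condition. An *implementation* is a deterministic controller that sees only the actions of $P_1$, that is, a controller for an arena with one environment vertex.

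We scale up the escort scenario by making the environment keep time with a counter of exponentially many bits. Let $h\ge1$, $K=2^h$ and $k=K2^K$. The environment controls an *address* $a_1,\dots,a_h$, a counter bit $c$, a carry bit $f$ and a lane $x$. The system controls a prediction $y$, a flag $\mathit{ask}$ and bits $b_1,\dots,b_h$.

The environment is expected to obey three rules.

- **(R1)** The address increases by one modulo $K$ in every round.
- **(R2)** The carry $f$ holds in round $t+1$ if and only if the address is then $0$ or $c\wedge f$ holds in round $t$.
- **(R3)** The value of $c$ in round $t+K$ is the value of $c\oplus f$ in round $t$.

Under these rules, successive blocks of $K$ rounds spell successive numbers modulo $2^K$. From the first complete block after the initial round, the formula $\mathit{tick}=c\wedge f\wedge\bigwedge_ia_i$ therefore holds exactly once every $k$ rounds. Define
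$$
\begin{aligned}
\mathit{step}&=(a_1\oplus\mathsf Xa_1)\wedge\bigwedge_{i<h}\big((a_{i+1}\oplus\mathsf Xa_{i+1})\leftrightarrow(a_i\wedge\neg\mathsf Xa_i)\big)\wedge\Big(\mathsf Xf\leftrightarrow\big((c\wedge f)\vee\mathsf X\textstyle\bigwedge_i\neg a_i\big)\Big),\\
\mathit{match}&=\bigwedge_i\big(a_i\leftrightarrow(\neg\mathit{ask}\ \mathsf U\ (\mathit{ask}\wedge b_i))\big),\\
\mathit{err}&=\mathit{match}\wedge\neg\mathit{ask}\wedge\bigvee_{\beta\in\{\top,\bot\}}\Big(((c\oplus f)\leftrightarrow\beta)\wedge\mathsf X\big((\neg\mathit{match}\wedge\neg\mathit{ask})\ \mathsf U\ (\mathit{match}\wedge(c\oplus\beta))\big)\Big),\\
\mathit{pass}&=\mathit{tick}\wedge\big((y\leftrightarrow\mathsf Xx)\ \mathsf U\ ((y\leftrightarrow\mathsf Xx)\wedge\mathsf X\,\mathit{tick})\big),\\
\varphi_h&=\mathsf F(\neg\mathit{step}\vee\mathit{err}\vee\mathit{pass}).
\end{aligned}
$$
The formula $\mathit{step}$ expresses (R1) and (R2). The formula $\mathit{err}$ lets the system expose a violation of (R3) by naming its address afterwards. The length of $\varphi_h$ is $O(h)$.

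**Theorem 3.** *For $k=2^{h+2^h}$, the formula $\varphi_h$ is $k$-transducer live. Every implementation that satisfies it against all $k$-transducers has at least $2^{k-1}\ge2^{2^{2^h}}$ states. Conversely, for every $k$, every $k$-transducer live formula $\varphi$ has such an implementation with $2^{2^{2^{O(|\varphi|)}}}$ states.*

*Proof.* For liveness, take a finite word that agrees with a $k$-transducer $T$. Consider its continuations against $T$ in which the system varies $y$ and keeps its other propositions false. There are three cases.

- Some continuation violates (R1) or (R2). Then $\neg\mathit{step}$ holds at some position.
- Rules (R1) and (R2) always hold, but some continuation violates (R3) in rounds $t$ and $t+K$. Change the action of the system in round $t+K$ so that $\mathit{ask}$ holds and $b_1,\dots,b_h$ is the address of round $t$. The outputs up to and including round $t+K$ are unaffected. Now $\mathit{match}$ holds at $t$ and $t+K$ and nowhere in between, so $\mathit{err}$ holds at $t$.
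- All three rules hold on all these continuations. Let the system wait for a tick in a complete block. From then on, ticks occur exactly every $k$ rounds, whatever the values of $y$ are. As in Proposition 1, the states of $T$ form a cycle that ignores $y$. So some choice of $y$ predicts $x$ for a whole period, and $\mathit{pass}$ holds.

In each case, some continuation that agrees with $T$ satisfies $\varphi_h$.

For the lower bound, consider the cycles of length $k$ that ignore their input, obey the three rules and start at the tick. Let $x$ be false in the initial state and arbitrary in the others. There are $2^{k-1}$ such transducers, and $\mathit{step}$ always holds against them.

Suppose that $\mathit{err}$ holds at $t$, and let $t'>t$ be the position that fulfills its outer until-formula. Since $\mathit{ask}$ is false from $t$ to $t'-1$, the formula $\mathit{match}$ compares the address with the same vector at all positions from $t$ to $t'$. Hence $t'=t+K$, and (R3) is violated. So $\mathit{err}$ never holds against these transducers.

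An implementation must therefore satisfy $\mathit{pass}$ against each such transducer $T$ at some tick. Let $\alpha_T$ consist of the $k$ rounds starting there. Two of these words can differ in an action of $P_1$ only through $x$, and then they already differ in $y$ one round earlier. The words are thus predictive, and Lemma 1 gives the bound.

For the converse, translate $\varphi$ into a deterministic parity automaton with $n=2^{2^{O(|\varphi|)}}$ states [8, 12]. This yields a $k$-transducer live parity game with $n$ environment vertices and with $|\Sigma|,d\le2^{|\varphi|}$. By Theorem 1, it has a $k$-winning controller with one state if $k\ge n$, and with at most $n^3(6|\Sigma|)^nn^{(d-1)n}$ states otherwise. Tracking the vertex multiplies the number of states by $n$. ∎

Checking a long counter by a challenge issued after the fact is a standard device in doubly exponential lower bounds for temporal logics and synthesis; see [11]. Here it ties up the memory of the environment, and the prediction task contributes the third exponential.

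## 6 Conclusion

Liveness against $k$-transducers guarantees that a controller can adapt to its environment. We have shown that it may have to store almost a full description of the environment to do so. For fixed alphabets, the enumeration strategy of Raju, Ehlers and Topcu, run on isomorphism classes, uses the optimal number of bits in the worst case up to a factor $1+o(1)$. Randomization does not improve the leading constant unless the controller is allowed to be far slower than enumeration. For LTL with unrestricted $k$, adaptation raises the worst-case size of implementations from doubly to triply exponential.

Two questions remain open. Our bounds differ by a second-order term of $O(k\log\log k)$ bits. We also know the dependence on the size of the game only in part. No memory is needed with $k$ environment vertices, $k-1$ bits can be needed with $k+3$ vertices and three actions per player, and the full amount can be needed with $k+O(\log^6k)$ vertices. We do not know whether $k+O(1)$ vertices can already force $\Omega(k\log k)$ bits.

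## References

[1] E. Asta and G. Avni. Playing Against a Partially-Known Opponent. arXiv:2611.36347, 2026.

[2] E. Ben-Porath. Repeated games with finite automata. *Journal of Economic Theory* 59, 1993.

[3] E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.

[4] O. Kupferman, Y. Lustig, M. Y. Vardi and M. Yannakakis. Temporal Synthesis for Bounded Systems and Environments. *STACS*, LIPIcs 9, pp. 615–626, 2011.

[5] D. Lee and M. Yannakakis. Principles and methods of testing finite state machines: a survey. *Proceedings of the IEEE* 84(8), 1996.

[6] A. Neyman. Bounded complexity justifies cooperation in the finitely repeated prisoners' dilemma. *Economics Letters* 19, 1985.

[7] A. Neyman. Cooperation, repetition, and automata. In *Cooperation: Game-Theoretic Approaches*, Springer, 1997.

[8] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.

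[9] D. Raju, R. Ehlers and U. Topcu. Playing Against Opponents With Limited Memory. arXiv:2002.07274, 2020.

[10] D. Raju, R. Ehlers and U. Topcu. Adapting to the Behavior of Environments with Bounded Memory. *GandALF*, 2021. arXiv:2109.08316.

[11] R. Rosner. *Modular Synthesis of Reactive Systems*. PhD thesis, Weizmann Institute of Science, 1992.

[12] M. Y. Vardi and P. Wolper. Reasoning about infinite computations. *Information and Computation* 115(1), 1994.
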